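# SL-Forest: a Classical-Quantum Algorithm to Retrain Random Forest in Near-Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

QC-Forest, proposed by Yalovetzky et al., retrains a random forest of supervised $k$-means trees whenever a batch of $N_{\rm new}$ examples arrives. For depth $D$ and accuracy $\epsilon$, its time per tree scales as $k^{3D}/\epsilon^3$, multiplied by data norms that typically grow with the number of accumulated examples. Later versions of $q$-means reduce this to $k^{3D/2}/\epsilon$. We present SL-Forest, which combines sorted quantum lookups with lazy classical updates. Beyond loading the batch, its time scales as $\min\{k^D,N_{\rm new}\}/\epsilon$. The main tool estimates all centroids of a tree level with a near-linear number of gates, using quantum access to classical memory only. We also prove that this scaling is optimal up to logarithmic factors for algorithms that store the raw data and a summary about as large as the tree. For deep trees it is optimal whatever is stored.

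## 1. Introduction

A model deployed on a data stream has to be retrained on a dataset that keeps growing. QC-Forest [1], which extends the single-tree algorithm Des-q [2], addresses this problem for random forests. It splits each node by $K$ iterations of $k$-means, in a distance weighted by the relevance of each feature to the label. The iterations are carried out with $q$-means [3].

For $N$ accumulated examples with $d$ features, the clustering cost per tree in [1, Theorem 1] is, up to logarithms,

$$
\frac{K D\,k^{3D}\,d\,\eta_1^2\,\eta_2}{\epsilon_1^2\,\epsilon_2}.
$$

Here $\epsilon_1$ and $\epsilon_2$ are the assignment and centroid errors, $\eta_1$ is the largest squared norm of an example, and $\eta_2$ is the largest norm of a feature column. For standardized features $\eta_2=\sqrt N$. The cost of the leaf labels likewise contains the norm of the whole label vector.

Faster Lloyd iterations are due to Cornelissen et al. [4] and Chen et al. [5]. In a tree, their quantum methods pay $k^{D/2}$ for amplitude amplification in each of $k^D$ clusters. Their classical methods pay $1/\epsilon^2$. The query lower bounds of [4] do not allow general preprocessing, so they do not settle retraining.

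Separately, Bressan, Damay and Sozio [6] and Bressan and Sozio [7] maintain decision trees by rebuilding a subtree once enough of its examples have changed. Their split rules depend only on the examples in the node, which covers fixed feature weights. Ginart et al. [8] exploit the stability of Lloyd iterations to support deletions.

The table omits logarithms, factors polynomial in $k,K,d$, and the loading of the batch. The three middle rows are our translations of the cited methods to balanced trees.

| Method | Retraining time per tree |
|---|---|
| QC-Forest [1] | $k^{3D}\eta_2/\epsilon^3$ |
| Improved $q$-means in each cluster [4, 5] | $k^{3D/2}/\epsilon$ |
| Classical sampling [5] | $k^D/\epsilon^2$ |
| Lazy rebuilding, fixed weights [7] | $N_{\rm new}/\epsilon$ |
| SL-Forest, quantum mode | $k^D/\epsilon$ |
| SL-Forest, better mode, bounded $z$-scores | $\min\{k^D,N_{\rm new}\}/\epsilon$ |

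### 1.1 Novel Contributions

1. **Quantum retraining in time linear in the number of leaves and in $1/\epsilon$.** Assignments are exact and no column norm appears. We estimate $B$ disjoint normalized sums to accuracy $\gamma$ in about $B+1/\gamma$ steps (Theorem 2). The underlying estimator is Jordan's gradient algorithm [9], as developed for means in [10, 11]. Implemented directly, it needs about $B/\gamma$ gates, unless one assumes unit-cost random access to *qubits*. We avoid both by running $B$ copies of its phase oracle in lockstep and serving their lookups with the sorting circuit of Beals et al. [12].
2. **Matching lower bounds that allow preprocessing** (Theorem 3). The hard instances have balanced clusters, and their feature weights are computed from the labels as in [1].
3. **A classical mode for small batches.** This adapts [6, 7] to weights that change with every batch. Its expected time does not depend on $N$.

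Sections 2 and 3 describe construction and retraining and give the main theorem. Section 4 analyzes the components, Section 5 states the lower bounds, and Section 6 concludes. The longer proofs are in the appendices.

## 2. SL-Forest-BUILD: Initial Construction of the Model

Each of the $T$ trees has its own bootstrap sample $S$, and each batch adds at most $N_{\rm new}$ examples to it. We condition on the bootstrap draws and describe one tree. Throughout, $0<\epsilon<1$.

**Data.** Examples are scaled so that $\|x\|_2\le1$. A label $y$ is a one-hot vector in $\mathbb R^{|\mathcal M|}$ for classification. For regression it is a number in $[-1,1]$, and we set $|\mathcal M|=1$. Write $\bar d=d+|\mathcal M|$.

**Weights.** The weight $w_j\in[0,1]$ is the absolute Pearson correlation or the coefficient $\eta^2$ between feature $j$ and the label on $S$. It is $0$ when undefined. Put $\operatorname{dist}_w(x,c)=\sum_jw_j(x_j-c_j)^2$.

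**Seeds.** Each node has $k$ initial centroids in the unit ball, given as input. As in [1], the cost of choosing them is not counted.

**Cost model.** Time counts classical operations, one- and two-qubit gates, and QRAM calls. The QRAM reads classically stored words in superposition; it is the memory underlying the KP-trees of [1]. As in [4, 5], arithmetic is treated as exact, and so are rotations by a computed angle. The notation $\tilde O,\tilde\Omega$ hides polylogarithmic factors in all parameters, including $k^D$, and therefore powers of $D$.

The algorithm has two modes, chosen at construction, each with its own subroutine.

- **GROW** (quantum) computes the tree from the seeds one level at a time, treating all nodes of a level together. It is given in Sections 4.2 and 4.3.
- **REBUILD**$(v)$ (classical) runs $K$ exact Lloyd iterations from the seeds on the list $S_v$ of examples at node $v$, using stored weights $\hat w$. Ties go to the smallest index, and an empty cluster keeps its centroid. It then replaces the children's lists by the nearest-centroid partition and recurses. Leaves store their count and label sum. Nodes that were and remain empty are skipped, so the cost is $O(|S_v|DKk\bar d)$.

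> **Algorithm 1: SL-Forest-BUILD**
>
> **Step 1.** Store $S$. Compute the weights $w$ and the running sums of Section 4.1.
>
> **Step 2, quantum mode.** Load $S$ into the QRAM and run GROW.
>
> **Step 2, classical mode.** Draw independent uniform offsets $\rho_*,\rho_0,\dots,\rho_{D-1}\in[0,1)$. Set $V=0$ and $\hat w=w$, and run REBUILD at the root.

## 3. SL-Forest-RETRAIN: Incremental Retraining of the Model

We first specify what retraining must return.

**Definition 1 ($\epsilon$-faithful tree).** Let $w$ be the exact weights of $S$. An assignment of examples to $k$ centroids is *admissible* if each example goes to a centroid whose $\operatorname{dist}_w$ is within $\epsilon$ of the smallest.

A $k$-ary tree of depth $D$ is *$\epsilon$-faithful* for $S$ if there are multisets $S_v$, with $S_{\rm root}=S$, that satisfy the following. For $v$ at depth $\ell$, write $\bar n_v=\max\{|S_v|,|S|/k^\ell\}$.

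1. The centroids stored at an internal node $v$ arise from its seeds in $K$ rounds. Each round partitions $S_v$ admissibly into $C_1,\dots,C_k$ and chooses new centroids with
$$\Big\|\sum_{x\in C_j}(c_j-x)\Big\|_\infty\le \epsilon\bar n_v/k .$$
2. The multisets of the children of $v$ form an admissible partition of $S_v$ for the stored centroids.
3. Each leaf satisfies $\big\|\sum_{(x,y)\in S_v}(\mathrm{label}_v-y)\big\|_\infty\le\epsilon\bar n_v$.

When the clusters of a level have comparable sizes, as $q$-means assumes, every centroid coordinate and class probability has error $O(\epsilon)$. This is the robust $k$-means guarantee sought in [1, 2], where centroids are also estimated coordinatewise. Euclidean accuracy follows by using $\epsilon/\sqrt d$ in place of $\epsilon$. Without balance, $\sum_v\bar n_v\le2|S|$ on each level, so the error averaged over the examples is at most $2\epsilon$.

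> **Algorithm 2: SL-Forest-RETRAIN**
>
> **Step 1.** Append the batch to $S$ and update the weights from $w^{\rm old}$ to $w$.
>
> **Step 2, quantum mode.** Load the batch into the QRAM and run GROW.
>
> **Step 2, classical mode.** Add $\|w-w^{\rm old}\|_\infty$ to $V$. If $\lfloor\rho_*+8V/\epsilon\rfloor$ changes, set $\hat w=w$ and run REBUILD at the root. Otherwise pass the batch to the root. A node $v$ of depth $\ell$ that receives examples appends them to $S_v$ and proceeds as follows.
>
> (a) If $v$ is a leaf, it updates its count and label sum.
>
> (b) Otherwise, if $S_v$ was empty or $\lfloor\rho_\ell+(2k/\epsilon)\ln|S_v|\rfloor$ has changed, it runs REBUILD$(v)$.
>
> (c) Otherwise, it passes each new example to the child nearest under $\hat w$.

Let $\kappa\ge1$ bound the squared $z$-scores in the current sample of all nonconstant features and, for Pearson weights, of the label.

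**Theorem 1 (Time complexity of SL-Forest-RETRAIN).** *Fix any sequence of batches of size at most $N_{\rm new}$. The following holds for each retraining.*

*(i) In quantum mode, all $T$ trees are $\epsilon$-faithful with probability at least $1-\Delta$, and the assignments are exact. The worst-case time is*
$$T\cdot\tilde O\big(N_{\rm new}\bar d+Kk^{D+1}\bar d/\epsilon\big).$$

*(ii) In classical mode, all trees are $\epsilon$-faithful with certainty, and the leaf labels are exact. The expected time is*
$$T\cdot O\big(KDk\bar d\,(Dk+\kappa)\,N_{\rm new}/\epsilon\big).$$

*The better mode therefore has expected time*
$$
T_{\rm retrain}=T\cdot\tilde O\!\left(N_{\rm new}\bar d+Kk\bar d\,\frac{\min\{k^D,\,(k+\kappa)N_{\rm new}\}}{\epsilon}\right).
$$

*Proof.* We add up the costs for one tree.

1. *Loading.* The batch is appended to an array in $O(N_{\rm new}\bar d)$ writes.
2. *Weights.* The update takes time $O(N_{\rm new}\bar d)$ by Section 4.1.
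3. *Quantum mode.* GROW takes time $\tilde O(Kk^{D+1}\bar d/\epsilon)$ by Sections 4.2 and 4.3. It makes $KD+1$ estimation calls, and we allow each a failure probability of $\Delta/(T(KD+1))$.
4. *Classical mode.* Lemma 3 gives both correctness and the time of Step 2. ∎

Quantum mode does not use the old tree, so the seeds may be chosen afresh at every retraining. It uses $\tilde O(k^{D+1}\bar d)$ qubits, more than methods that treat one cluster at a time. In both modes, inference is the classical traversal used in [1].

## 4. Algorithmic Contributions

### 4.1 Feature Weight Calculation

As observed in [1], the weights can be maintained through running sums. Pearson weights need the sums of $x_j$, $x_j^2$, $x_jy$, $y$ and $y^2$. For $\eta^2$ we also keep the class sizes $N_l$, the class sums $X_{jl}$ of each feature, and $\sum_lX_{jl}^2/N_l$. A new example changes $O(1)$ terms per feature.

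Classical mode also needs the weights to move slowly.

**Lemma 1 (Drift of the weights).** *If $n_+$ new examples bring the sample to size $n$, then $\|w-w^{\rm old}\|_\infty\le12\kappa n_+/n$.*

*Proof.* Put $\theta=\kappa n_+/n$. We may assume $\theta\le1/4$. A column that is constant now was constant before, so we ignore such columns. Standardize the others on the enlarged sample, which makes their entries at most $\sqrt\kappa$ in absolute value.

For two columns $x,y$, possibly equal, the new centered sum of products minus the old one equals
$$
\sum_{\rm new}xy+\frac{(\sum_{\rm new}x)(\sum_{\rm new}y)}{n-n_+}.
$$
Its absolute value is at most $2\theta n$. If $\varrho$ is the new correlation, the old one is therefore $(\varrho+e)/Z$ with $|e|\le2\theta$ and $|Z-1|\le2\theta$. The two differ by at most $8\theta$.

Next, $1-\eta^2$ is the within-class sum of squares divided by the total sum of squares. Each insertion raises the former by an amount in $[0,4\kappa]$. The ratio thus changes by at most $(4\theta+2\theta)/(1-2\theta)\le12\theta$. ∎

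### 4.2 Supervised Clustering and Tree Growth

Suppose each index $i\in[n]$ has a bin $b(i)\in[B]$ and a vector $z_i\in\mathbb R^p$ with $\|z_i\|_2\le1$. Suppose both can be computed reversibly from $i$ in time $G$.

**Theorem 2 (Time complexity of estimating binned sums).** *Let $0<\gamma\le1/2$. With probability $1-\Delta$, a quantum algorithm estimates all coordinates of all vectors*
$$s_b=\frac1n\sum_{i:\,b(i)=b}z_i,\qquad b\in[B],$$
*to within $\gamma$, in time $\tilde O\big((B+1/\gamma)(G+p)\big)$ and with $\tilde O(B(G+p))$ qubits.*

The proof is in Appendix A. We now pass from sums to means.

**Lemma 2 (Means of all bins).** *In time $\tilde O(B(G+p)/\epsilon)$ one can find, with probability $1-\Delta$, vectors $c_b$ such that $\|\sum_{i:b(i)=b}(c_b-z_i)\|_\infty\le\epsilon n/B$ for all $b$.*

*Proof.* Apply Theorem 2 to $(z_i,1)/\sqrt2$ with $\gamma=\epsilon/(6B)$. Consider a bin of size $n_b>0$ and mean $\mu$. We obtain estimates $\hat X$ of $n_b\mu$ and $\hat n$ of $n_b$, each with error at most $E=\sqrt2\gamma n$.

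If $\hat n\le0$, then $n_b\le E$ and $c_b=0$ works. Otherwise let $c_b$ be $\hat X/\hat n$ clipped to $[-1,1]^p$. Then
$$\hat n\|c_b-\mu\|_\infty\le\|\hat X-\hat n\mu\|_\infty\le2E .$$
Since $\|c_b-\mu\|_\infty\le2$ and $n_b\le \hat n+E$, we get $n_b\|c_b-\mu\|_\infty\le4E\le\epsilon n/B$. ∎

GROW treats the depths $\ell=0,\dots,D-1$ in order and keeps all centroids in the QRAM. In one round at depth $\ell$, the bin of an example is found in two steps. The example is first routed through the finished levels to a node $v$. It is then assigned to the nearest current centroid of $v$. Distances are computed exactly, so $G=\tilde O(kd)$ and $B=k^{\ell+1}$.

Lemma 2 with $z_i=x_i$ updates every centroid of the level. The error is at most $\epsilon|S|/k^{\ell+1}\le\epsilon\bar n_v/k$, so conditions 1 and 2 of Definition 1 hold. Summing over $K$ rounds and all levels gives time $\tilde O(Kk^{D+1}d/\epsilon)$. This includes writing the centroids.

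### 4.3 Leaf Label Assignment

GROW ends with one more use of Lemma 2. The bins are the $k^D$ leaves and $z_i=y_i$. This gives condition 3, for regression and multi-class classification alike, in time $\tilde O(k^{D+1}\bar d/\epsilon)$.

### 4.4 Lazy Tree Update

**Lemma 3 (Classical mode).** *After every batch the tree is $\epsilon$-faithful and its leaf labels are exact. Step 2 takes expected time $O(KDk\bar d(Dk+\kappa)N_{\rm new}/\epsilon)$.*

*Proof.* *Correctness.* Since $\hat w$ was last set, $V$ has grown by less than $\epsilon/8$. Hence $\|w-\hat w\|_\infty\le\epsilon/8$. Examples and centroids lie in the unit ball, so $\operatorname{dist}_w$ and $\operatorname{dist}_{\hat w}$ differ by at most $\epsilon/2$. Nearest-centroid assignments under $\hat w$ are therefore admissible. This gives condition 2, and the leaf labels are exact by construction.

Empty nodes satisfy condition 1 trivially. Let $v$ be an internal node with $n_v$ examples, last built with $n'\ge1$ of them. That build used the current $\hat w$, and $S_v$ has only grown since. As rule (b) has not fired,
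$$n_v-n'\le n_v\ln(n_v/n')<\frac{\epsilon n_v}{2k}.$$
Replay the centroids of that build, assigning all current examples under $\hat w$. In each sum $\sum_{x\in C_j}(c_j-x)$, the old examples contribute zero. Each new example contributes a vector of norm at most $2$. Condition 1 follows.

*Time.* By Lemma 1, the weights trigger a rebuild with probability at most $96\kappa N_{\rm new}/(\epsilon|S|)$. This contributes $O(\kappa DKk\bar dN_{\rm new}/\epsilon)$ in expectation.

Now fix a depth $\ell<D$ and condition on $\rho_*,\rho_0,\dots,\rho_{\ell-1}$. This determines the entire history of the centroids above depth $\ell$. For each node $v$ at depth $\ell$ it therefore determines the old size $n_v$ and the number $a_v$ of examples received.

The offset $\rho_\ell$ is still uniform. So rule (b) fires at $v$ with probability at most $\min\{1,2ka_v/(\epsilon n_v)\}$, read as $1$ when $n_v=0$. The expected number of examples handed to REBUILD$(v)$ is thus at most $(2k/\epsilon+1)a_v$.

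Since $\sum_va_v\le N_{\rm new}$ on each level, the rebuilds cost $O(D^2Kk^2\bar dN_{\rm new}/\epsilon)$ in expectation. Routing and leaf updates cost $O(Dk\bar dN_{\rm new})$. ∎

## 5. Lower Bounds: Benchmark of the Retraining Time

The lower bounds already hold for $T=K=1$, $k=2$, two classes and $\kappa=O(1)$, with either kind of weights.

We consider classical or quantum procedures BUILD and RETRAIN that keep a classical memory between calls and store each centroid at a fixed address. For every old sample and batch, they must produce an $\epsilon$-faithful tree with probability at least $2/3$. Retraining time means expected time on the worst input. It includes $N_{\rm new}$ steps to receive the batch.

**Theorem 3 (Lower bounds for retraining).** *Let $N_{\rm new}\ge2$ be a power of two, $D\ge2$, and $L=\min\{N_{\rm new},2^D\}$.*

*(a) Every algorithm has retraining time $\tilde\Omega(\min\{2^D,N_{\rm new}/\epsilon\})$.*

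*(b) Suppose the old examples stay in a read-only QRAM in their given order. Suppose BUILD, with unlimited time, stores at most $\lambda2^D$ further bits, where $\lambda\ge1$. Then the retraining time is $\tilde\Omega(L/(\lambda\epsilon))$.*

*Both bounds hold in dimension $d=O(D+\log(1/\epsilon))$.*

*(c) Fix positive integers $p_1,p_2,p_3$ and $\delta>0$. For $u=1,2,\dots$ let $N_{\rm new}=2^{p_1u}$, $D=p_2u+1$ and $\epsilon=2^{-p_3u}$. Suppose BUILD takes time $\operatorname{poly}(N,d,2^u)$ and RETRAIN takes time $(L/\epsilon)^{1-\delta}\operatorname{poly}(d,\log N)$. Then, for some $\delta'>0$, the satisfying assignments of CNF formulas with $n$ variables and any polynomial number of clauses can be counted with bounded error in time $O(2^{(1-\delta')n})$, in the same model.*

The proof is in Appendices B and C.

Quantum mode meets the hypothesis of (b) with $\lambda$ polylogarithmic. It is therefore optimal in that class when $2^D\le N_{\rm new}$. By (a), classical mode is optimal among all algorithms, including quantum ones, when $2^D\ge N_{\rm new}/\epsilon$.

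Part (c) addresses arbitrary data structures in the remaining cases. Its conclusion would refute the counting hypothesis studied in [17]. Subexponential counting algorithms were recently announced for every fixed clause width (see [18]). We know of no algorithm achieving the bound in (c) for unbounded width, but we offer (c) only as a reduction.

## 6. Conclusions

The factor $k^{3D}\eta_2/\epsilon^3$ in the retraining time of QC-Forest can be replaced by $k^D/\epsilon$. When $z$-scores are bounded, it can be replaced by $\min\{k^D,N_{\rm new}\}/\epsilon$. For batches smaller than the number of leaves, the latter bound needs no quantum computer.

Our optimality statements concern $k^D$, $N_{\rm new}$ and $\epsilon$, and not the factors $T$, $K$, $k$ and $d$. The hard instances have $N\le N_{\rm new}/\epsilon$, so they do not exclude algorithms that become faster when $N$ is much larger. We also leave open whether quantum mode can keep its running time with fewer qubits.

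## References

[1] R. Yalovetzky, N. Kumar, C. Li, M. Pistoia. QC-Forest: a classical-quantum algorithm to provably speedup retraining of random forest. arXiv:2406.12008.

[2] N. Kumar, R. Yalovetzky, C. Li, P. Minssen, M. Pistoia. Des-q: a quantum algorithm to provably speedup retraining of decision trees. arXiv:2309.09976.

[3] I. Kerenidis, J. Landman, A. Luongo, A. Prakash. q-means: a quantum algorithm for unsupervised machine learning. NeurIPS 2019.

[4] A. Cornelissen, J. F. Doriguello, A. Luongo, E. Tang. Do you know what q-means? arXiv:2308.09701.

[5] T. Chen et al. Provably faster randomized and quantum algorithms for k-means clustering via uniform sampling. arXiv:2504.20982.

[6] M. Bressan, G. Damay, M. Sozio. Fully-dynamic decision trees. arXiv:2212.00778.

[7] M. Bressan, M. Sozio. Fully-dynamic approximate decision trees with worst-case update time guarantees. arXiv:2302.03994.

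[8] A. Ginart, M. Y. Guan, G. Valiant, J. Zou. Making AI forget you: data deletion in machine learning. arXiv:1907.05012.

[9] S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. Phys. Rev. Lett. 95, 2005.

[10] J. van Apeldoorn. Quantum probability oracles & multidimensional amplitude estimation. TQC 2021.

[11] A. Cornelissen, Y. Hamoudi, S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. arXiv:2111.09787.

[12] R. Beals et al. Efficient distributed quantum computing. Proc. R. Soc. A 469, 2013.

[13] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. arXiv:1806.01838.

[14] R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. J. ACM 48, 2001.

[15] S. Aaronson. Limitations of quantum advice and one-way communication. Theory of Computing 1, 2005.

[16] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theor. Comput. Sci. 348, 2005.

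[17] Y. Chen, Y. Chen, R. Kumar, S. Patro, F. Speelman. QSETH strikes again. arXiv:2309.16431.

[18] K. Meichanetzidis, T. Laakkonen, R. Yeung, M. Benedetti, H. Buhrman. Implications of sub-exponential counting for quantum advantage. arXiv:2611.41566.

[19] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. Contemp. Math. 305, 2002.

## Appendix A. Estimation of Binned Sums

We use three known tools.

**Phase estimation [19].** Apply the inverse Fourier transform to $M^{-1/2}\sum_{a=0}^{M-1}e^{2\pi ia\varphi}|a\rangle$ and measure. With probability at least $8/\pi^2$, the outcome determines $\varphi$ modulo $1$ to within $1/M$.

**Hamiltonian simulation [13].** Let $U$ be a unitary with $a$ ancilla qubits whose block $\langle0|U|0\rangle=F$ is Hermitian. For $|\theta|\le1$ and $0<\zeta<1/2$, there is a circuit $U'$ with $a+O(1)$ ancillas and $\|\langle0|U'|0\rangle-e^{i\theta F}\|\le\zeta$. It makes $O(\log(1/\zeta))$ possibly controlled calls to $U$ and $U^\dagger$. Its other $O(a\log(1/\zeta))$ gates act only on ancillas.

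**Parallel lookup [12].** For registers $u_b$ and $r_b$ of $p$ words each, the map
$$
|u_1,\dots,u_B\rangle|b_1,\dots,b_B\rangle|r_1,\dots,r_B\rangle\mapsto|u_1,\dots,u_B\rangle|b_1,\dots,b_B\rangle|r_1\oplus u_{b_1},\dots,r_B\oplus u_{b_B}\rangle
$$
has a circuit of $\tilde O(Bp)$ gates with clean ancillas. To see this, sort the $B$ entries and $B$ requests by address with a sorting network, placing each entry before its requests. One sweep copies each entry into the requests that follow it. Sort the requests back, copy out the answers, and uncompute.

*Proof of Theorem 2.*

**1. The ideal state.** Let $M$ be the least power of two with $M\ge4/\gamma$, and put $t_0=\pi M/2$. For each $(b,j)\in[B]\times[p]$, prepare a register in uniform superposition over the values
$$u_{bj}=\frac{a-(M-1)/2}{M},\qquad a=0,\dots,M-1 .$$

Suppose we could apply the phase $e^{it_0\langle u,s\rangle}$, where $\langle u,s\rangle=\sum_b\langle u_b,s_b\rangle$. The result would be a product of phase-estimation states with $\varphi=s_{bj}/4\in[-1/4,1/4]$. Since $M\ge8$, each register would give $s_{bj}$ to within $4/M\le\gamma$ with probability at least $8/\pi^2$.

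**2. Truncation.** This step follows [11]. Put $\xi_i(u)=\langle u_{b(i)},z_i\rangle$, so that $\langle u,s\rangle=\mathbb E_i\,\xi_i(u)$. Let $\Lambda^2=\ln(40t_0\sqrt p)$. Let $\tilde\xi_i$ be $\xi_i$ clipped to $[-\Lambda,\Lambda]$, and set $f(u)=\mathbb E_i\,\tilde\xi_i(u)$.

We always have $|\xi_i|\le\sqrt p/2$. Hoeffding's inequality gives $\Pr_u[|\xi_i|>\Lambda]\le2e^{-2\Lambda^2}$. By Jensen's inequality,
$$\mathbb E_u\,|f(u)-\langle u,s\rangle|^2\le \tfrac p2\,e^{-2\Lambda^2}.$$
Using the phase $e^{it_0f(u)}$ therefore moves the state by at most $t_0\sqrt p\,e^{-\Lambda^2}=1/40$ in norm.

**3. A block encoding.** Define $U$ on the $u$ registers, an index register and one flag qubit by these steps:

1. Prepare the uniform superposition over $i\in[n]$.
2. Compute $b(i)$ and $z_i$, look up $u_{b(i)}$, and compute $\tilde\xi_i(u)$.
3. Rotate the flag so that $|0\rangle$ has amplitude $\tilde\xi_i(u)/\Lambda$.
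4. Undo steps 2 and 1.

All other workspace is returned to zero, and $\langle0|U|0\rangle=F:=\operatorname{diag}(f(u)/\Lambda)$. To invert or control $U$, it suffices to invert or control the rotation.

Put $Q=\lceil t_0\Lambda/B\rceil$ and $\theta=t_0\Lambda/(BQ)\le1$. The required phase is $(e^{i\theta F})^{BQ}$. On a state with zero ancillas, $U'$ differs from $e^{i\theta F}$ by at most $\sqrt{2\zeta}$ in norm, because the two outputs have an inner product with real part at least $1-\zeta$. Choose $\zeta$ so that $BQ\sqrt{2\zeta}=1/40$.

**4. Running the copies in lockstep.** Arrange the $BQ$ uses of $U'$ in $Q$ rounds of $B$ copies. Give the $B$ copies of a round disjoint ancillas and workspace.

Each call to $U$ uses the shared registers $u$ only as controls in the computational basis. Hence the calls and ancilla gates of different copies commute. We may therefore run the $B$ copies in lockstep without changing the unitary.

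A lockstep call consists of $B$ simultaneous calls to $U$ or $U^\dagger$. Their $B$ lookups form one parallel lookup, and so do their inverses. The lockstep call thus costs $\tilde O(B(G+p))$, with every gate and QRAM call counted separately. There are $O(Q\log(1/\zeta))$ such calls, so the total is
$$
\tilde O\big(QB(G+p)\big)=\tilde O\big((B+1/\gamma)(G+p)\big).
$$
State preparation and the Fourier transforms add $\tilde O(Bp)$ gates. Workspace is reused, so $\tilde O(B(G+p))$ qubits suffice.

**5. Success probability.** The final state is within $1/20$ of the ideal one. Each coordinate is therefore estimated correctly with probability at least $8/\pi^2-1/20>3/4$. Take coordinatewise medians of $O(\log(Bp/\Delta))$ independent runs. ∎

## Appendix B. Hard Instances

The construction uses a small batch to tilt the root hyperplane. The lower levels of the tree then count, bucket by bucket, the examples that end up on its positive side.

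Let $h,m,g\ge1$ be integers with $h\le D-1$. Put
$$H=2^h,\qquad d=1+h+m,\qquad W=10^4dg,\qquad s_0=1/200 .$$
A point has a coordinate $0$, then $h$ bucket coordinates, then $m$ test coordinates. For each *bucket* $\beta\in\{\pm1\}^h$, the old sample contains:

- *Anchors.* For all $s,t\in\{\pm1\}$, there are $W$ copies of $(s,\beta,0)+\frac t4(1,\dots,1)$, with class $(1+t)/2$.
- *Items.* There are $g$ points $(0,\beta,a)$ of class $1$, each with its own $a\in\{0,1\}^m$.
- *Counterweights.* For each item there is a point $(-2,\beta,-a)$ of class $0$.

Fix a nonempty set $\Omega=-\Omega$ of $\omega$ buckets. The batch for a *query* $q\in\{0,1\}^m$ consists of the points $(1+s_0,\beta,q)$ for $\beta\in\Omega$, with class $0$.

The seeds are $e_0$ and $0$ at the root, and $\pm e_\ell$ at depths $1\le\ell\le h$. Deeper seeds are arbitrary. Finally, we repeat every example $r$ times, so that $N_{\rm new}=r\omega$, and scale points and seeds by $1/(2\sqrt d)$.

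**Lemma 4 (The tree reveals the counts).** *Suppose that*
$$\epsilon\le\frac{\omega}{10^{11}d^3gH}.\tag{1}$$
*Let $\nu_\beta$ be the number of items in bucket $\beta$ with $\langle a,q\rangle\ge1$. In every $\epsilon$-faithful tree for the enlarged sample, $\nu_\beta$ can be read from one centroid. The position of that centroid depends only on $\beta$ and differs between buckets.*

*Proof.* Repetition changes no mean, weight or ratio of sizes. All assignments below are forced, so copies are never separated. We may therefore take $r=1$.

We work before scaling. All coordinates then lie in $[-2,2]$, and the assignment slack is $\tau=4d\epsilon$. Put $\sigma=\omega/(2WH+\omega)$. By (1),
$$10^6d^2\epsilon\le\sigma\le\frac1{2W},\qquad\text{so}\qquad19d\tau<10^{-4}\sigma .$$

**1. Weights.** Each bucket has at most $3g$ points that are not anchors. These form a fraction $\phi<10^{-4}$ of the sample. Write $y\in\{0,1\}$ for the class. Over the anchors, $y-\frac12$ has mean $0$ and $x_j(y-\frac12)$ has mean $\frac18$. Thus
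$$\operatorname{Cov}(x_j,y)\ge\frac{1-\phi}8-2\phi\ge\frac1{10}.$$

The standard deviations of $x_j$ and $y$ are at most $2$ and $1/2$, so the correlation is at least $1/10$. For two classes, $\eta^2$ is its square. Either way, $w_j\in[1/100,1]$. The covariance bound also bounds both standard deviations from below, so $\kappa=O(1)$.

**2. Forced assignments.** For two centroids $c,c'$, define the gap
$$
\Gamma(x)=\operatorname{dist}_w(x,c')-\operatorname{dist}_w(x,c)=\sum_jw_j(c_j-c'_j)(2x_j-c_j-c'_j).
$$

Every cluster identified below at a node $v$ of depth $\ell\le h$ contains $2W2^{h-\ell}$ anchors, and $\bar n_v\le(4W+6g)2^{h-\ell}$. By Definition 1, its stored centroid is within $4\sqrt d\,\epsilon\le\tau$ of its mean in each coordinate.

Replacing the two means by the stored centroids changes $\Gamma$ by at most $18d\tau$. So if the gap computed from the means has absolute value at least $10^{-4}\sigma$, its sign determines the child.

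**3. The root.** For the seeds, $\Gamma=w_0(2x_0-1)$, which has absolute value at least $1/200$. The positive cluster therefore consists of the batch and the anchors with $s=1$. The two cluster means are
$$(1+\sigma s_0,\,0,\,\sigma q)\qquad\text{and}\qquad(-1,0,0).$$
For these means,
$$
\Gamma(x)=w_0(2+\sigma s_0)(2x_0-\sigma s_0)+\sigma\sum_{j\ \rm test}w_jq_j(2x_j-\sigma q_j).
$$
There are three cases.

- An item with $\langle a,q\rangle=0$ has $\Gamma\le-2\sigma s_0/100=-10^{-4}\sigma$.
- An item with $\langle a,q\rangle\ge1$ has $\Gamma\ge\sigma(-3s_0+0.02-\sigma m)\ge0.004\sigma$.
- Every other point has $|x_0|\ge3/4$. The first term then has the sign of $x_0$ and size at least $0.02$. The second has size at most $5\sigma m<0.001$.

The positive child thus receives exactly the anchors with $s=1$, the batch, and the items with $\langle a,q\rangle\ge1$.

**4. Depths $1$ to $h$.** Assume inductively that a node of depth $\ell$ holds the points on one side of the root with given $\beta_1,\dots,\beta_{\ell-1}$. Every point has $\beta_\ell x_\ell\ge3/4$. The seed gap $4w_\ell x_\ell$ therefore forces a split by $\beta_\ell$.

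The anchor means of the two clusters differ only in coordinate $\ell$, where they equal $\pm1$. The other points form a fraction at most $3g/(2W)$ of a cluster. They move each coordinate of its mean by at most $5\cdot10^{-4}/d$.

In the gap computed from the means, term $\ell$ has sign $\beta_\ell$ and size at least $0.029$. The other terms total at most $0.008$ in absolute value. So the children are also split by $\beta_\ell$.

**5. Readout.** Consider the cluster of bucket $\beta$ on the positive side, formed at depth $h$. Let $\chi$ be the indicator of $\beta\in\Omega$. Coordinate $0$ of its mean is
$$\frac{2W+(1+s_0)\chi}{2W+\chi+\nu_\beta}.$$
Consecutive values of $\nu_\beta\in\{0,\dots,g\}$ change this by more than $1/(5W)>2\tau$. The stored centroid therefore determines $\nu_\beta$. ∎

Under (1), the old sample has size $N=rH(4W+2g)$, which lies between $4WN_{\rm new}$ and $N_{\rm new}/\epsilon$.

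## Appendix C. Proof of Theorem 3

In all three parts, $\omega=\min\{H,N_{\rm new}\}$ and $r=N_{\rm new}/\omega$.

### C.1 Part (a)

Put $C=8\cdot10^{11}$. If $CD^3\epsilon>1$, receiving the batch already takes the claimed time. Otherwise let $H\ge2$ be the largest power of two with
$$H\le\min\{2^{D-1},\,N_{\rm new}/(CD^3\epsilon)\}.$$
Take $g=m=1$ and $a=1$ for all items. Then $d\le2D$ and (1) holds.

Run BUILD once. Then run RETRAIN on two copies of its memory, with $q=0$ and with $q=1$. Both runs succeed with probability at least $1/3$. In that case, since $\nu_\beta=q$ for all $\beta$, Lemma 4 shows that the outputs differ in $H$ centroids. The two runs then make at least $H$ writes together. One of them has expected time at least $H/6$. ∎

### C.2 Part (b)

We guess the stored summary and apply a direct product bound, a strategy familiar from lower bounds with advice [15]. The product bound is a standard consequence of the polynomial method.

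**Lemma 5 (Many parities).** *Let a uniformly random string consist of $P$ blocks of $n_0$ bits. A quantum algorithm that makes at most $Pn_0/8$ queries outputs all $P$ block parities with probability at most $e^{-P/8}$.*

*Proof.* Write bits as $\pm1$. By [14], the probability of each output $o\in\{\pm1\}^P$ is a polynomial in the input whose degree is at most twice the number of queries, hence at most $Pn_0/4$.

Average this polynomial over the inputs with parity vector $o'$. A monomial survives only if it is a union of whole blocks. We obtain a nonnegative polynomial $f_o(o')$ of degree at most $P/4$.

Each Fourier coefficient of $f_o$ is at most $\mathbb Ef_o$ in absolute value, and $\sum_o\mathbb Ef_o=1$. By Hoeffding's inequality, the success probability is therefore
$$
2^{-P}\sum_of_o(o)\le2^{-P}\sum_{i\le P/4}\binom Pi\le e^{-P/8}.\qquad∎
$$

**Parameters.** We may assume $\lambda\le1/\epsilon$, since otherwise the claimed bound is below $N_{\rm new}$. Let $t_*$ be the retraining time. Stopping RETRAIN after $10t_*$ steps leaves a success probability above $0.55$.

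For $J\ge2$, let $R=R(J)=O(\log J)$ be a number of independent repetitions whose majority then fails with probability at most $1/(2J)$. Choose a power of two $J=O(\lambda\log(2\lambda))$ with $J\ge100\lambda R$. Set
$$
H=2^{D-1},\qquad m=1+2\log_2J,\qquad n_0=\Big\lfloor\frac{\omega}{10^{11}d^3\epsilon HJ}\Big\rfloor .
$$
Note that $\omega\ge L/2$. If $n_0=0$, then $2^D=\tilde\Omega(L/(\lambda\epsilon))$ and part (a) gives the claim. Otherwise put $g=Jn_0$, so that (1) holds.

**Encoding.** Split the items of each bucket into $J$ blocks of size $n_0$, indexed by $j\in\{0,1\}^{\log_2J}$. Write $\bar j$ for the bitwise complement of $j$. An item of block $j$ carries a hidden bit $z$ and has $a=(z,j,\bar j)$. Query $j$ is $q_j=(1,\bar j,j)$.

Every item outside block $j$ has $\langle a,q_j\rangle\ge1$. An item inside it has $\langle a,q_j\rangle=z$. By Lemma 4, retraining on $q_j$ reveals the parity of block $j$ in every bucket.

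**A query algorithm.** Make $R$ independent builds. Run all $J$ truncated retrainings from each saved summary and take majorities. This gives all $P=JH$ parities with probability at least $1/2$.

The summaries have at most $R\lambda2^D\le P/50$ bits in total. For every hidden string, some value of them gives success probability at least $1/2$. Guessing them uniformly, instead of running BUILD, therefore succeeds with probability at least $2^{-1-P/50}$. Since $P\ge100$, this exceeds $e^{-P/8}$.

A QRAM call to an old example can be simulated with two queries to the hidden string. The guessing algorithm thus makes at most $20t_*RJ$ queries. Lemma 5 forces $20t_*RJ>JHn_0/8$, and so
$$t_*>\frac{Hn_0}{160R}=\tilde\Omega\Big(\frac{L}{\lambda\epsilon}\Big).\qquad∎$$

### C.3 Part (c)

We use the split-and-list encoding of Williams [16]. Let the formula have $n$ variables and $m=\operatorname{poly}(n)$ clauses.

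Set $u=\lfloor n/C\rfloor$ for a constant $C$ chosen below, and $h=\min\{p_1,p_2\}u$. Then $\omega=H\ge L/2$. Let $g$ be the largest power of two not exceeding $1/(10^{11}d^3\epsilon)$. For large $n$ we have $g\ge1$, condition (1) holds, and
$$gH\ge \frac{L}{\epsilon\operatorname{poly}(n)} .$$
Also $N=2^{O(u)}$. We can therefore choose $C$, independently of $m$, so that $gH\le2^{n/2}$ and BUILD takes time $2^{n/2}\operatorname{poly}(n)$.

Identify the $gH$ items with the assignments to the first $\log_2(gH)$ variables. Let $a$ mark the clauses that such an assignment does not satisfy. Define $q$ in the same way for each assignment to the remaining variables. A pair satisfies the formula exactly when $\langle a,q\rangle=0$. So one retraining gives the number $gH-\sum_\beta\nu_\beta$ of satisfying extensions of an assignment to the remaining variables.

Make $O(n)$ independent builds. For each of the $2^n/(gH)$ queries, run the truncated RETRAIN on every build, take the majority of the counts, and undo the logged writes. All counts are correct with probability at least $2/3$.

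Writing a batch and reading the $H\le N_{\rm new}$ centroids cost no more than the retraining bound times $\operatorname{poly}(n)$. The total time is therefore
$$
\operatorname{poly}(n)\Big(2^{n/2}+2^n(L/\epsilon)^{-\delta}\Big).
$$
Since $L/\epsilon\ge2^u$, this is $O(2^{(1-\delta')n})$ for every $\delta'<\min\{1/2,\delta/C\}$. ∎
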